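# Regularized learning under additive noise: the two-skeleton and the limits of its stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauvin, Legacci and Mertikopoulos showed that noisy "follow-the-regularized-leader" (FTRL) brings each player close to a pure strategy infinitely often. We ask how much mixing can survive between these visits. Suppose the noise is additive (state-independent) and nondegenerate, and the regularizers are steep but no steeper than the log-barrier. We prove that, in every finite game, play converges almost surely to the union of the faces of dimension at most two. We then determine how stable this set is in the worst case. If the strategy space has dimension $d$ and all score gaps start above $R$, then for $k\ge3$ the $k$-th smallest gap stays above $R^{(k-2)/(2d)}$ forever, with probability tending to one as $R\to\infty$. Our main construction is a $d$-player game, for each $d\ge10$, in which suitable initial conditions of this kind drive that gap below $R^{21(k-2)/d}$ with probability tending to one. The optimal exponent is therefore $\Theta((k-2)/d)$. Finally, two-dimensional limit sets occur on an open set of games, and state-dependent noise can produce limit sets of any dimension.

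## 1. Introduction

Noise in payoff observations changes the long-run behavior of regularized learning. Building on [3, 14], Cauvin, Legacci and Mertikopoulos [4] proved that each player of stochastic FTRL approaches a pure strategy infinitely often, whatever the game. They deduced that play approaches the boundary of the strategy space along a sequence of times, and conjectured that stochastically asymptotically stable limit sets lie on the boundary.

These results allow the players to return to thoroughly mixed profiles again and again. This leads to our question:

> *How many actions can remain in play at the same time, and how firmly are the others kept out?*

**Our contributions in the context of related work.** We consider nondegenerate additive noise, with arbitrary correlations. The regularizers may be entropic, Tsallis, log-barrier, or any other satisfying Assumption 2 below. Our first result is the following.

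> *In every finite game, play converges to the two-skeleton of the strategy space.*

In the limit, at any given moment, either at most two players mix two actions each, or one player mixes three. The proof bounds the *score gaps*, the amounts by which actions trail their player's leading action.

With zero payoffs the scores are Brownian. The third smallest gap then grows like $t^{1/2+o(1)}$ in every dimension $d\ge3$, by the Dvoretzky–Erdős test [5]. Our exponent for general games is only about $1/(2d)$. Our main result shows that this loss is unavoidable, up to an absolute constant, in estimates that are uniform in the initial condition.

> *There are $d$-player games in which all gaps start above $R$, yet three of them later fall below $R^{21/d}$ simultaneously, with probability tending to one.*

We also show that the two-skeleton cannot be replaced by the one-skeleton, and that convergence to it can fail under the state-dependent noise allowed in [4].

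The closest earlier results concern zero-sum games and their relatives. Bailey, Nagarajan and Piliouras [1] and Engel and Piliouras [6] obtain limiting or invariant distributions supported on pure profiles, for other noise models. Lotidis et al. [13] prove escape from interior equilibria in the mean for null-monotone games. Such conclusions do not exclude infinitely many excursions to high-dimensional faces. For zero payoffs, [4, Appendix F] observes recurrence in the $2\times2$ case and transience in the $2\times2\times2$ case.

Our proofs borrow several ideas. Volume preservation for FTRL is from [7, 15], and we combine it with Nash's heat kernel estimate [16]. Controlling near-collisions through entropy dissipation and Fisher information follows work of Fournier, Hauray and Mischler [8] on vortices. The lower bound moves uncertainty from some coordinates into others, in the spirit of the algorithmic cooling of Schulman and Vazirani [18]. The new ingredients are a multiscale argument over subgames and a cooling cascade built from normal-form payoffs that works in the presence of noise.

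## 2. Preliminaries

### 2.1. Basic definitions from game theory

Each of finitely many players $i$ has a finite action set $\mathcal A_i$ and a payoff function $u_i$, extended multilinearly to $\mathcal X=\prod_i\Delta(\mathcal A_i)$. We write
$$v_{i\alpha}(x)=u_i(\alpha;x_{-i}),\qquad d=\dim\mathcal X=\sum\nolimits_i(|\mathcal A_i|-1).$$
A *subgame* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\mathcal A_i$. It spans a face of dimension $\sum_i(|B_i|-1)$. The *$k$-skeleton* $\mathcal X^{(k)}$ is the union of all faces of dimension at most $k$.

### 2.2. Regularized learning and score gaps

Player $i$ turns a score vector $y_i\in\mathbb R^{\mathcal A_i}$ into the strategy
$$Q_i(y_i)=\arg\max_{x_i\in\Delta(\mathcal A_i)}\Big\{\langle y_i,x_i\rangle-\sum\nolimits_\alpha\theta_i(x_{i\alpha})\Big\}.$$
The kernel $\theta_i$ is smooth on $(0,1]$, with $\inf\theta_i''>0$ and $\theta_i'(0+)=-\infty$. The kernel $x\log x$ gives exponential weights.

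The *gap* of an action is $\Delta_{i\alpha}=\max_\beta y_{i\beta}-y_{i\alpha}$. For $x=Q(y)$, the first-order conditions give
$$\Delta_{i\alpha}=\theta_i'(\max\nolimits_\beta x_{i\beta})-\theta_i'(x_{i\alpha})=-\theta_i'(x_{i\alpha})+O(1).\tag{1}$$
Discard one leading action of each player, and sort the remaining gaps:
$$g_1\le g_2\le\dots\le g_d,\qquad g_{d+1}:=\infty .$$
For $k\le d$, the function $g_k$ is Lipschitz in the scores. By (1), $\operatorname{dist}(x,\mathcal X^{(k-1)})\to0$ if and only if $g_k\to\infty$. For exponential weights, this distance is of order $e^{-g_k}$.

## 3. The stochastic FTRL dynamics

The model of [4] is
$$dY=v(X)\,dt+\sigma(X)\,dW,\qquad X=Q(Y),\tag{S-FTRL}$$
where $W$ is a standard Brownian motion and $\sigma$ is Lipschitz. Initial scores are finite.

Only score differences matter. Subtracting the score of one benchmark action for each player gives a process $Z$ in $\mathbb R^d$. If $\sigma$ is constant, then
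$$dZ=b(Z)\,dt+a^{1/2}\,d\widetilde W,\tag{2}$$
where $a$ is constant, $\widetilde W$ is a standard Brownian motion, and $b$ is smooth, bounded and Lipschitz. Since $v_i$ does not depend on $x_i$, we have $\operatorname{div}b=0$.

We write $\mathbb P_z$ for the law of $Z$ started at $z$. The constants $c,C>0$ may change from line to line. They may depend on the game, the kernels and the noise, but never on $z$.

## 4. Analysis and results

We use two assumptions.

**Assumption 1.** The matrix $\sigma$ is constant and $\sigma\sigma^\top$ is positive definite.

**Assumption 2.** For every player, $\sup_{0<x\le1}x|\theta_i'(x)|<\infty$.

Assumption 2 holds for the log-barrier. It also holds for every bounded kernel, because convexity gives $-x\theta'(x)\le\theta(0+)-\theta(x)$. Together with (1), it implies
$$x_{i\alpha}\le C/(1+\Delta_{i\alpha}).\tag{3}$$

### 4.1. Convergence to the two-skeleton

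Set $\gamma_k=\dfrac{k-2}{2(d-1)}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. In every finite game, for all $3\le k\le d$, $T\ge2$, $r\ge1$ and $z\in\mathbb R^d$,*
$$\mathbb P_z\Big(\inf_{t\ge T}g_k(Z_t)\le r\Big)\le C\Big(\frac r{T^{\gamma_k}}\Big)^{k-1}\log T.\tag{4}$$
*In particular, for every $\gamma<\gamma_k$, almost surely $g_k(Z_t)\ge t^\gamma$ for all large $t$.*

As in [4], a set is *stochastically asymptotically stable* if trajectories started close enough to it stay in any prescribed neighborhood and converge to it, with probability arbitrarily close to one.

**Corollary 1.** *Under Assumptions 1 and 2, $X_t\to\mathcal X^{(2)}$ almost surely, and $\mathcal X^{(2)}$ is stochastically asymptotically stable. More precisely, if $3\le k\le d$, $r\ge1$ and $g_k(z)\ge R\ge2$, then*
$$\mathbb P_z\Big(\inf_{t\ge0}g_k(Z_t)\le r\Big)\le C\Big(\frac r{R^{\gamma_k}}\Big)^{k-1}\log R.\tag{5}$$

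For exponential weights, the distance to $\mathcal X^{(2)}$ is eventually at most $\exp(-t^{1/(2d)})$. Under our assumptions and for $d\ge3$, the corollary gives a strong form of the conjecture in [4]: almost surely the whole limit set lies in faces of dimension at most two.

Convergence to the boundary alone follows from Nash's estimate. The difficulty is that three coordinates of $Z$ need not evolve in a volume-preserving way, since the other players can compress them. We show that this compression has a budget of order $\log T$ up to time $T$. We also show that, whenever three gaps are small, some subgame containing them has been evolving almost autonomously, and has therefore been spreading out. The proof is in Appendix B.

### 4.2. A matching lower bound

The next theorem shows that the other players can carry out such a compression, at the order permitted by Theorem 1.

**Theorem 2.** *For every $d\ge10$ there is a game with $d$ players, each with two actions, that has the following property. For any noise and kernels satisfying Assumptions 1 and 2, and all large $R$, there is an initial point $z^R$ with $g_1(z^R)\ge R$ such that:*

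*(a) with probability tending to one as $R\to\infty$,*
$$\min_{R\le t\le2R}g_k(Z_t)\le R^{21(k-2)/d}\qquad\text{for all }3\le k\le d;$$

*(b) $\displaystyle\mathbb P_{z^R}\Big(\min_{R\le t\le2R}g_3(Z_t)\le1\Big)\ge R^{-21/d}$.*

The game does not depend on $R$, the kernels or the noise. For initial points whose gaps are all at least $R$, with $R$ large, the two bounds compare as follows.

| Quantity | Every game and initial point | The example of Theorem 2 |
|---|---|---|
| $\inf_t g_k$, with high probability | at least $R^{(k-2)/(2d)}$ | at most $R^{21(k-2)/d}$ |
| $\mathbb P(\inf_tg_3\le1)$ | at most $R^{-1/d}$ | at least $R^{-21/d}$ |

Under exponential weights, part (b) has a concrete meaning. Every player starts with probability at most $e^{-R}$ on their trailing action. Nevertheless, with probability at least $R^{-21/d}$, three players later simultaneously give probability above $1/4$ to each of their actions.

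In the construction, two players play Matching Pennies and serve as a clock. Each turn of the clock applies a diagonal matrix of determinant one to a group of other scores. It shrinks $k$ "cold" scores and stretches about $2\sqrt k$ "hot" ones. This multiplies the logarithm of the uncertainty in the cold scores by roughly $1-2/\sqrt k$. The cold players then repeat the procedure among themselves, with a faster clock. After about $\sqrt d$ stages, the product of these factors is $O(1/d)$. Appendix C gives the details.

### 4.3. The role of dimension two and of additive noise

**Theorem 3.** *Suppose Assumption 2 holds.*

*(a) Fix any action sets in which at least two players have at least two actions. There is a nonempty open set of games in which, under Assumption 1, the limit set of $X$ is almost surely an entire two-dimensional face.*

*(b) Consider $d$ players with two actions each and zero payoffs, and let*
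$$dY_{i\alpha}=X_{i\alpha}\,dW_0+\varepsilon\,dW_{i\alpha}$$
*with independent Brownian motions. For every $d$ and all sufficiently small $\varepsilon>0$, the limit set of $X$ is almost surely all of $\mathcal X$.*

The noise in (b) is Lipschitz and uniformly nondegenerate, as [4] requires. In that generality, the subsequential convergence to the boundary in [4, Corollary 2] thus cannot be upgraded to convergence in any dimension. Recurrence produced by a position-dependent covariance is a known phenomenon; see Peres, Popov and Sousi [17] for random walks. The proof is in Appendix D.

## 5. Concluding remarks

Under Assumptions 1 and 2, uncertainty confines learning to dimension two, and the worst-case stability exponent of the two-skeleton is $\Theta(1/d)$. We have not determined the best constant in this exponent.

The initial points in Theorem 2 depend on $R$. This is inherent in the stability estimate (5). It does mean that we have not proved optimality of the almost-sure growth rate from a fixed initial point. We also leave open whether two-player games or generic games admit a dimension-free exponent.

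## Appendix A. Elements of stochastic analysis

Assumption 1 is in force throughout this appendix. Since $b$ is bounded, for every $\epsilon>0$ there are $c,C$ such that
$$\mathbb P_z\Big(\sup_{t\le c\ell}|Z_t-z|\ge\epsilon\ell\Big)\le Ce^{-c\ell}\qquad(\ell\ge1).\tag{6}$$

**Lemma A.1** (Nash's estimate [16]). *The semigroup $P_t$ of (2) preserves Lebesgue measure, and its transition density is at most $Ct^{-d/2}$ for all $t>0$.*

Nash's argument applies because $b\cdot\nabla$ is antisymmetric in $L^2$ and drops out of the energy identity. His inequality gives $\|P_t\|_{1\to2}\le Ct^{-d/4}$. The adjoint semigroup has drift $-b$ and satisfies the same bound, which gives $\|P_t\|_{1\to\infty}\le Ct^{-d/2}$.

**Lemma A.2.** *Let $\mathbb P,\mathbb P'$ be the laws of (2) with bounded Lipschitz drifts $b,b'$ and the same initial point. Let $\tau$ be a bounded stopping time such that $\int_0^\tau|b-b'|^2(Z_t)\,dt\le1/\ell$ on every path. Then*
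$$\mathbb P(A)\le e\,\mathbb P'(A)+Ce^{-c\ell}\qquad\text{for all }A\in\mathcal F_\tau.$$

*Proof.* By Girsanov's theorem, $\log(d\mathbb P/d\mathbb P')=N_\tau+\frac12[N]_\tau$ on $\mathcal F_\tau$, where $N$ is a continuous $\mathbb P$-martingale with $[N]_\tau\le C/\ell$. By the exponential martingale inequality, this logarithm exceeds $1$ with $\mathbb P$-probability at most $Ce^{-c\ell}$. ∎

The next lemma is the budget mentioned in Section 4.1. It does not require the projected process to be Markov.

**Lemma A.3.** *Let $\Pi:\mathbb R^d\to\mathbb R^m$ be a fixed linear surjection, with $m\ge3$. For every Borel function $V:\mathbb R^m\to[0,1]$, every $z$ and every $T\ge2$,*
$$\mathbb E_z\int_1^TV(\Pi Z_t)\,dt\le C\|V\|_{m/2}\log T+CT^{-d}.$$

*Proof.* Let $p_t$ be the density of $Z_t$, and put $G=\int_0^\infty e^{-t/T}p_{1+t}\,dt$. By Lemma A.1, $p_1\in L^1\cap L^\infty$ and $0\le G\le CT$. The function $G$ is the $L^2$ resolvent of the adjoint semigroup applied to $p_1$. Hence $G\in H^1(\mathbb R^d)$, and it solves
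$$G/T-\tfrac12\operatorname{div}(a\nabla G)+b\cdot\nabla G=p_1\tag{7}$$
weakly.

Put $\eta=T^{-2d}$ and test (7) against $\log(1+G/\eta)\in H^1$. The first term is nonnegative. The drift term is the integral of $b$ against the gradient of a $W^{1,1}$ function, so it vanishes. Therefore
$$\int\frac{|\nabla G|^2}{G+\eta}\le C\log(1+CT/\eta)\le C\log T.$$

The function $f=\sqrt{G+\eta}-\sqrt\eta$ thus lies in $H^1$, with $\int|\nabla f|^2\le C\log T$. It also satisfies $G\le2f^2+\eta$. Choose linear coordinates whose first $m$ components are given by $\Pi$. Hölder's and Sobolev's inequalities on each $m$-dimensional slice give
$$\int(V\circ\Pi)f^2\le C\|V\|_{m/2}\int|\nabla f|^2.$$

Up to time $T$, the process stays in a ball $D$ of radius $CT$ about $z$, except with probability $Ce^{-cT}$. The expectation in the lemma is therefore at most
$$e\int_D(V\circ\Pi)G+CTe^{-cT}\le C\|V\|_{m/2}\log T+C\eta T^d+CTe^{-cT}.\qquad∎$$

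## Appendix B. Omitted proofs from Section 4.1

For a subgame $B$ of dimension $m$, let $\Pi_B:\mathbb R^d\to\mathbb R^m$ retain the score differences within $B$. Define the *margin*
$$M_B(z)=\min_{i,\ \alpha\notin B_i}\Big(\max_{\beta\in B_i}y_{i\beta}-y_{i\alpha}\Big),$$
with $M_B=\infty$ when $B$ is the whole game.

Let $Q^B$ be the choice map of the subgame, and let $b^B$ be the drift on $\mathbb R^d$ obtained by replacing $Q$ with $Q^B\circ\Pi_B$. Under this drift, $\Pi_BZ$ is stochastic FTRL in the subgame. Its semigroup $P^B_t$ satisfies Lemma A.1 in dimension $m$. Whenever $M_B(z)>0$,
$$|Q(z)-Q^B(\Pi_Bz)|+|b(z)-b^B(z)|\le C/M_B(z).\tag{8}$$
Indeed, by the first-order conditions, the differences $Q^B_{i\alpha}-Q_{i\alpha}$ for $\alpha\in B_i$ all have the same sign. Their sum is the mass that $Q_i$ puts outside $B_i$, which (3) bounds.

**Proof of Theorem 1.** By enlarging $C$, we may assume that $T$ is large and $r\le\sqrt T$. Define the scales
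$$\ell_j=2r\quad(j\le k),\qquad\ell_j=T^{(j-2)/(d-1)}\quad(k<j\le d+1).$$

*Step 1: Selecting a subgame.* For a subgame $B$ of dimension $m\ge k$, let $K_B\subset\mathbb R^m$ be the set where the ordered gaps of the subgame are at most $\ell_1,\dots,\ell_m$, respectively. Once the leaders and the order of the gaps are fixed, the gaps are linear coordinates. Hence
$$|K_B|\le Cr^k\ell_{k+1}\cdots\ell_m.$$

Suppose $g_k(z)\le2r$. Let $m\ge k$ be the first index with $g_{m+1}(z)>\ell_{m+1}$; it exists because $g_{d+1}=\infty$. Let $B$ consist of the leaders and the actions that give $g_1,\dots,g_m$. Then
$$\Pi_Bz\in K_B\quad\text{and}\quad M_B(z)>\ell_{m+1}.\tag{9}$$

*Step 2: Running the subgame.* Fix $B$, write $\ell=\ell_{m+1}\le T$, and put $s=c_0\ell$ for a small constant $c_0\le1/2$. Let $V=P_s^B\mathbf 1_{K_B}$. We claim that, for $t\in[T,3T]$,
$$\mathbb P_z\big(Z_t\text{ satisfies (9)}\big)\le e\,\mathbb E_zV(\Pi_BZ_{t-s})+Ce^{-c\ell}.\tag{10}$$

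For $m=d$, this follows from the Markov property. For $m<d$, estimate (6) shows that, outside an event of probability $Ce^{-c\ell}$, the condition $M_B(Z_t)>\ell$ forces $M_B>\ell/2$ throughout $[t-s,t]$. Restart the process at time $t-s$, and stop it after $s$ time units or when $M_B\le\ell/2$. By (8), the integral of $|b-b^B|^2$ up to this stopping time is at most $C/\ell$. Lemma A.2 now gives (10).

*Step 3: Applying the budget.* Lemma A.1 gives $\|V\|_1=|K_B|$ and $\|V\|_\infty\le C|K_B|s^{-m/2}$. By interpolation,
$$\|V\|_{m/2}\le Cr^k\ell_{k+1}\cdots\ell_m\,\ell_{m+1}^{-(m-2)/2}=Cr^kT^{-(k-1)\gamma_k}.$$
The equality uses
$$\sum_{j=k+1}^m(j-2)-\frac{(m-1)(m-2)}2=-\frac{(k-1)(k-2)}2.$$
Integrate (10), apply Lemma A.3, and sum over the finitely many subgames. Each $\ell$ is a positive power of $T$ and $(k-1)\gamma_k<d$, so the additive errors are absorbed. We obtain
$$\mathbb E_z\int_T^{3T}\mathbf 1\{g_k(Z_t)\le2r\}\,dt\le Cr^kT^{-(k-1)\gamma_k}\log T.\tag{11}$$

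*Step 4: From occupation to hitting.* Take $c\in(0,1)$ small. From any point with $g_k\le3r/2$, the process keeps $g_k\le2r$ for time $cr$ with probability at least $1/2$. This follows from the bounded drift and Doob's inequality, uniformly in $r\ge1$. The strong Markov property and (11) give
$$\mathbb P_z\Big(\min_{[T,2T]}g_k\le3r/2\Big)\le Cr^{k-1}T^{-(k-1)\gamma_k}\log T.$$
Summing over the windows $[2^nT,2^{n+1}T]$ proves (4). For $0<\gamma<\gamma_k$, the almost-sure assertion follows from Borel–Cantelli with $T=2^n$ and $r=(2T)^\gamma$. ∎

**Proof of Corollary 1.** There is nothing to prove if $d\le2$. Otherwise, Theorem 1 gives $g_3(Z_t)\to\infty$, which is the asserted convergence.

For (5), we may assume that $R$ is large and $r\le\sqrt R$. By (6), $g_k\ge R/2$ up to time $cR$, except with probability $Ce^{-cR}$. Apply (4) with $T=cR$ for later times. Stochastic asymptotic stability follows by taking $k=3$, fixing $r$, and letting $R\to\infty$. ∎

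## Appendix C. Omitted proofs from Section 4.2

### C.1. Conventions

Every player has actions $\{0,1\}$, score difference $z_i=y_{i1}-y_{i0}$, and probability $x_i=\chi_i(z_i)$ of action $1$. We drop the index from $\chi_i$, since we use only that each is increasing and satisfies
$$\chi(0)=\tfrac12,\qquad|\chi(z)-\mathbf 1\{z>0\}|\le C/(1+|z|).\tag{12}$$
Any drift whose $i$-th component is a multi-affine function $b_i(x_{-i})$ comes from a game, namely $u_i(x)=x_ib_i(x_{-i})$. We therefore specify games by their drifts.

The symbol $\tilde O(f)$ denotes a quantity bounded by $f(\log R)^C$ for large $R$. In each statement, the implicit exponents in the conclusion depend only on those in the hypotheses and on fixed data.

A continuous path on an interval of length at most $2R$ is a *pseudo-orbit* of $b$ if, uniformly in $t<t'$,
$$z(t')-z(t)-\int_t^{t'}b(z(u))\,du=\tilde O\big(1+\sqrt{t'-t}\big).\tag{13}$$
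With probability tending to one, the solution of (2) on $[0,2R]$ satisfies (13) with the bound $(1+\sqrt{t'-t})\log R$. To see this, apply Gaussian tail bounds to pairs of integer times and to oscillations on unit intervals. Sections C.2 and C.3 are deterministic statements about pseudo-orbits.

For functions of time, write $f\simeq f'$ on an interval if $\int|f-f'|=\tilde O(1)$ there. This relation respects products of bounded functions. Replacing the integrand in (13) by an equivalent one preserves (13).

**Lemma C.1.** *Suppose a coordinate $z_i$ of a pseudo-orbit has drift at least $c>0$ on an interval and vanishes at a time $t_*$ in it. Then $\chi(z_i)\simeq\mathbf 1\{t>t_*\}$ on that interval. If the drift is at most $-c$, then $\chi(z_i)\simeq\mathbf 1\{t<t_*\}$.*

*Proof.* In the first case, (13) gives $\operatorname{sgn}(t-t_*)\,z_i(t)\ge c|t-t_*|/2-\tilde O(1)$. Now integrate (12). The second case is symmetric. ∎

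### C.2. The clock and one turn of cooling

The *clock* consists of two players, with scores $q_1,q_2$ and drifts
$$\dot q_1=1-2\chi(q_2),\qquad\dot q_2=2\chi(q_1)-1.$$
Its four phases have the weights
$$\phi_1=\chi(q_1)\chi(q_2),\qquad\phi_2=(1-\chi(q_1))\chi(q_2),$$
$$\phi_3=(1-\chi(q_1))(1-\chi(q_2)),\qquad\phi_4=\chi(q_1)(1-\chi(q_2)).$$

**Lemma C.2.** *Let $P,\rho$ be fixed positive powers of $R$ with $\sqrt P\le\rho<P<R$. Consider a pseudo-orbit of the clock started at $(P,0)+\tilde O(\rho)$. There are a number $E=P+\tilde O(\rho)$ and times $0=t_0<t_1<\cdots$ such that*
$$t_1=E+\tilde O(\rho),\qquad\int_0^{t_1}(1-\phi_1)=\tilde O(\rho),$$
*and, for $2\le l=O(\log R)$,*
$$t_l-t_{l-1}=E+\tilde O(\sqrt P),\qquad\phi_\nu\simeq\mathbf 1\{\nu\equiv l\bmod4\}\ \text{ on }[t_{l-1},t_l].$$

The later phases thus agree with each other to within $\tilde O(\sqrt P)$, although their common length is known only to within $\tilde O(\rho)$. This is what will let us reduce the uncertainty below $\rho$.

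*Proof.* Let $t_l$ be the successive times at which the path reaches the next half-axis counterclockwise, and put $E_l=|q(t_l)|$. By symmetry, consider a phase starting at $(E_l,0)$, with $E_l$ of order $P$.

Drifts have absolute value at most one, so $q_1\ge E_l/3$ for the first $E_l/2$ time units. During this time $q_2$ has drift $1-O(1/P)$, and it reaches $E_l/2+\tilde O(\sqrt P)$. Its drift stays nonnegative until $q_1$ vanishes. Consequently $q_2\ge E_l/3$ for the rest of the phase, during which $q_1$ has drift $-1+O(1/P)$.

Apply (12) and Lemma C.1 to these two parts of the phase. We get $\chi(q_1)\simeq\chi(q_2)\simeq1$ throughout. By (13), both $t_{l+1}-t_l$ and $E_{l+1}$ equal $E_l+\tilde O(\sqrt P)$.

The initial phase is treated in the same way, with errors $\tilde O(\rho)$. Take $E=E_1$ and add the errors over $O(\log R)$ phases. ∎

We next show that four phases suffice to apply a diagonal matrix to $n$ other scores, which we call *registers*.

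**Lemma C.3.** *Let $n\ge2$, and let $D$ be a positive diagonal $n\times n$ matrix of determinant one, sufficiently close to the identity. There are affine maps $F_1,\dots,F_4:[0,1]^n\to\mathbb R^n$, with $F_1$ constant and each $i$-th component independent of $x_i$, that have the following property.*

*Let $P,\delta$ be fixed positive powers of $R$ with $\sqrt P\le\delta<P<R$, and let $E\sim P$. Consider four consecutive intervals of lengths $E+\tilde O(\delta)$. Suppose a path starts at $w=o(P)$, moves by $EF_1+\tilde O(\delta)$ in the first interval, and is a pseudo-orbit of $F_\nu$ in the $\nu$-th interval for $\nu=2,3,4$. Then it ends at $Dw+\tilde O(\delta)$.*

*Proof.* Put $p_i=i/(n+1)$ and $\Lambda=\operatorname{diag}((1-p_i)/p_i)$. Let $L_1,L_2$ be lower triangular and $U_1,U_2$ upper triangular, all with unit diagonal and close to $I$. Define
$$\begin{aligned}
F_1&=-p,& F_2(x)&=\mathbf 1+(L_1-I)(\mathbf 1-x)+(U_1-I)x,\\
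F_4&=\omega,& F_3(x)&=-\Lambda\big[\mathbf 1+(L_2-I)x+(U_2-I)(\mathbf 1-x)\big].
\end{aligned}$$
The four matrices and the vector $\omega$ are chosen below.

*Step 1: The order of the crossings.* Suppose first that the four matrices equal $I$, that $w=0$, and that there are no errors. Register $i$ then crosses zero upward at time $Ep_i$ of the second interval, and downward at time $Ep_i$ of the third.

If the matrices are within $\epsilon$ of $I$, the drifts change by $O(\epsilon)$, uniformly in $x$. The actual path therefore has zeros at times $Ep_i+O(\epsilon E)+o(E)$ of these two intervals. For $\epsilon$ small in terms of $n$, they occur in the order $1,\dots,n$. Write $\tau,\tau'\in\mathbb R^n$ for the two vectors of crossing times, each measured from the start of its interval.

*Step 2: The effect of one turn.* Let $w',w'',w'''$ be the positions after the first three intervals. All equalities in this step hold up to $\tilde O(\delta)$. We have $w'=w-Ep$.

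In the second interval, Lemma C.1 gives $x_i\simeq\mathbf 1\{t>\tau_i\}$. Integrating the $i$-th drift before and after $\tau_i$ yields
$$0=w_i'+\tau_i+\sum_{l<i}(L_1)_{il}\tau_l,\qquad w_i''=(E-\tau_i)+\sum_{l>i}(U_1)_{il}(E-\tau_l).$$
That is, $w'=-L_1\tau$ and $w''=U_1(E\mathbf 1-\tau)$.

In the third interval $x_i\simeq\mathbf 1\{t<\tau_i'\}$. The same calculation gives $w''=\Lambda L_2\tau'$ and $w'''=-\Lambda U_2(E\mathbf 1-\tau')$.

Eliminating the crossing times, we find
$$w'''=Mw-E\omega_0,\qquad M=\Lambda U_2L_2^{-1}\Lambda^{-1}U_1L_1^{-1},$$
where $\omega_0$ depends only on the matrices. With $\omega=\omega_0$, the final position is $Mw$.

*Step 3: Arranging that $M=D$.* Factorizations into shears are classical (see, e.g., [19]); we need one whose factors are close to $I$. Put $\pi_i=D_{11}\cdots D_{ii}$ and $\pi_0=1$. Choose $\xi,\eta\in\mathbb R^{n-1}$ with $|\xi_i|=|\eta_i|$ and $\xi_i\eta_i=\pi_i-\pi_{i-1}$. Set
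$$U_1=\begin{pmatrix}I&\xi\\0&1\end{pmatrix},\qquad L_1^{-1}=\begin{pmatrix}I&0\\\eta^\top&1\end{pmatrix},\qquad A=U_1L_1^{-1}=\begin{pmatrix}I+\xi\eta^\top&\xi\\\eta^\top&1\end{pmatrix}.$$

For $i<n$, the $i$-th leading principal minor of $A$ is $1+\sum_{l\le i}\xi_l\eta_l=\pi_i$. Also $\det A=1=\pi_n$. All leading principal minors of $AD^{-1}$ therefore equal one, so Gaussian elimination gives $AD^{-1}=LU$ with unit triangular factors.

Take $L_2=\Lambda^{-1}L\Lambda$ and $U_2=\Lambda^{-1}U^{-1}\Lambda$. Then $M=U^{-1}L^{-1}A=D$. All four matrices tend to $I$ as $D\to I$, as Step 1 requires. ∎

### C.3. The cascade

We define games $\Gamma_j$ with drifts $b^j$ and with
$$k_j=j^2+5j+3$$
players. The game $\Gamma_0$ has three players, called the *core*, and zero payoffs.

For $j\ge1$, the players of $\Gamma_j$ are:

- the $k_{j-1}$ players of $\Gamma_{j-1}$, who serve as *cold* registers;
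- $2j$ *hot* registers;
- two players forming a new clock;
- two *timers*, with scores $s_1,s_2$ and constant drift $1$.

The count is correct because $k_j-k_{j-1}=2j+4$. Fix $\lambda=\lambda_j<1$ close enough to one that Lemma C.3 applies to
$$D=\operatorname{diag}\big(\lambda I_{k_{j-1}},\ \lambda^{-k_{j-1}/(2j)}I_{2j}\big).$$
Give the registers the drift
$$(1-\chi(s_2))\Big[(1-\chi(s_1))\phi_1F_1+\phi_2F_2+\phi_3F_3+\phi_4F_4\Big]+\chi(s_2)\,(b^{j-1},0).\tag{14}$$
Each component is multi-affine and independent of that player's own strategy, so this defines a game. The first timer prevents a new turn from starting. The second hands control to $\Gamma_{j-1}$.

Now fix $J\ge1$ and define
$$\kappa_j=(j+6)(j+7),\qquad\rho_j=R^{\kappa_j/(2\kappa_J)},\qquad P_j=\rho_{j-1}^2.$$
Thus $\rho_J=\sqrt R$ and $\rho_0=R^{21/\kappa_J}$. For $1\le j\le J$, the following hold with a positive power of $R$ to spare:
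$$\rho_j\ll P_j\ll R,\qquad\rho_j\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{k_{j-1}/(2j)}\ll P_j,\qquad\frac{\rho_j}{\rho_{j-1}}P_{j-1}\ll P_j\quad(j\ge2).\tag{15}$$
The first relation says that $\kappa_{j-1}<\kappa_j<2\kappa_{j-1}$. Since $\kappa_j-\kappa_{j-1}=2(j+6)$, the second reduces to $k_{j-1}<j(j+3)$, which holds because $k_{j-1}=j^2+3j-1$. The third reduces to $2(j+6)<4(j+5)$.

**Proposition C.4.** *There are points $\zeta_j\in\mathbb R^{k_j}$, with $\zeta_0=0$ and $|\zeta_j|=\tilde O(P_j)$ for $1\le j\le J$, that have the following property. Let $1\le j\le J$, and consider a pseudo-orbit of $\Gamma_j$ of duration at least $R/2$ that starts at $\zeta_j+\tilde O(\rho_j)$. Its timer $s_2$ vanishes at a time $t_*=\tilde O(P_j)$. From that time on, the cold registers form a pseudo-orbit of $\Gamma_{j-1}$ that starts at $\zeta_{j-1}+\tilde O(\rho_{j-1})$.*

*Proof.* Write $P=P_j$. Let $N=O(\log R)$ be the least integer with $\lambda^N\le\rho_{j-1}/\rho_j$. Define $\zeta_j$ recursively by
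$$\text{cold}=\lambda^{-N}\zeta_{j-1},\qquad\text{hot}=0,\qquad q=(P,0),$$
$$s_1=-(4N-\tfrac12)P,\qquad s_2=-(4N+\tfrac12)P.$$
By (15), $|\zeta_j|=\tilde O(P)$.

*Timing.* Lemma C.2 applies with $\rho=\rho_j$, and gives $t_l=lP+\tilde O(\rho_j)$ for $l\le4N+1$. The timers vanish at times $(4N\mp\frac12)P+\tilde O(\rho_j)$. Hence $s_1$ vanishes in $(t_{4N-1},t_{4N})$, which is a fourth phase. The timer $s_2$ vanishes at a time $t_*\in(t_{4N},t_{4N+1})$, which is a first phase.

By Lemmas C.1 and C.2, the drift (14) is therefore equivalent to
$$\sum\nolimits_\nu\phi_\nu F_\nu\ \text{ on }[0,t_{4N}],\qquad0\ \text{ on }[t_{4N},t_*],\qquad(b^{j-1},0)\ \text{ after }t_*.$$

*Cooling.* Let $w^l$ be the register vector at time $t_{4l}$. As long as these vectors are $o(P)$, Lemma C.3 applies. We use $\delta=\rho_j$ in the first turn and $\delta=\sqrt P=\rho_{j-1}$ afterwards:
$$w^1=Dw^0+\tilde O(\rho_j),\qquad w^{l+1}=Dw^l+\tilde O(\rho_{j-1})\quad(1\le l<N).$$
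The error bounds are uniform in $l$. Summing them gives
$$w^l_{\rm cold}=\lambda^{l-N}\zeta_{j-1}+\tilde O(\lambda^l\rho_j+\rho_{j-1}),\qquad w^l_{\rm hot}=\tilde O\big(\lambda^{-lk_{j-1}/(2j)}\rho_j\big).$$
By (15), both are $o(P)$ uniformly in $l\le N$. By induction on $l$, the formulas therefore hold through turn $N$.

In particular, $w^N_{\rm cold}=\zeta_{j-1}+\tilde O(\rho_{j-1})$. The idle interval $[t_{4N},t_*]$ adds $\tilde O(\sqrt P)=\tilde O(\rho_{j-1})$. After $t_*$ the cold drift is equivalent to $b^{j-1}$, which completes the proof. ∎

### C.4. Proof of Theorem 2

Let $J$ be the largest integer with $k_J<d$. Since $d\ge10$, we have $J\ge1$ and
$$d\le k_{J+1}=J^2+7J+9<\kappa_J.$$
Add $d-k_J$ players with constant drift $1$ to $\Gamma_J$, and let $s_0$ be the score of one of them. Replace the drift of the original players by
$$(1-\chi(s_0))\mathbf 1+\chi(s_0)b^J.$$
This is the required game. Take
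$$z^R=(\zeta_J,0)-\tfrac54R\,\mathbf 1.$$
Since $|\zeta_J|=o(R)$, all gaps are at least $R$ for large $R$.

Work on the event that $Z$ is a pseudo-orbit on $[0,2R]$, whose probability tends to one. The timer $s_0$ vanishes at time $\frac54R+\tilde O(\sqrt R)$. By Lemma C.1, the original players then begin a pseudo-orbit of $\Gamma_J$ at $\zeta_J+\tilde O(\rho_J)$.

Apply Proposition C.4 for $j=J,J-1,\dots,1$. All the handovers occur at times $\frac54R+o(R)$. At the last one, the three core scores are $\tilde O(\rho_0)$.

*Part (a).* For $k=3$, use $\rho_0=R^{21/\kappa_J}$. The strict inequality $\kappa_J>d$ absorbs the logarithmic factors.

For $k>3$, choose $1\le j\le J+1$ with $k_{j-1}<k\le k_j$. Then
$$\kappa_{j-1}=j^2+11j+30\le21(j^2+3j-2)\le21(k-2).$$
If $j\le J$, then at the start of stage $j$ there are $k_j\ge k$ scores of size $\tilde O(P_j)=\tilde O(R^{\kappa_{j-1}/\kappa_J})$. This is at most $R^{21(k-2)/d}$ for large $R$. If $j=J+1$, then $21(k-2)>d$, and it suffices that all scores are $O(R)$.

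*Part (b).* Since $\kappa_J\ge56$, we can choose $\gamma$ with
$$21/\kappa_J<\gamma<\min\{21/d,\,1/2\}.$$
Put $\ell=\rho_0^2$. Call $s_0$ and the timers $s_2$ of the $J$ stages the *handover timers*. At time $\ell$ after the last handover, all of them exceed $\ell/2$, and the core is still $\tilde O(\rho_0)$.

Let $\tau_0$ be the first time after $R$ at which all handover timers are at least $\ell/2$ and the core has norm at most $R^\gamma$. This is a stopping time, and we have shown that $\mathbb P(\tau_0\le3R/2)\to1$.

Restart the process at $\tau_0$, and let $b'$ be its drift with the three core components set to zero. Stop at time $R^{2\gamma}$, or earlier if a handover timer falls to $(\ell+t)/4$. The timers have drift $1$ under both laws, so early stopping has probability at most $Ce^{-c\ell}$. Before stopping, (12) and (14) give $|b-b'|\le C/(\ell+t)$. Hence $\int|b-b'|^2\le C/\ell$.

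Under $b'$, the core is a nondegenerate three-dimensional Brownian motion started within distance $R^\gamma$ of the origin. A standard three-dimensional Brownian motion started at distance $u>r$ hits the ball of radius $r$ by time $t$ with probability $(r/u)\operatorname{erfc}((u-r)/\sqrt{2t})$. After a linear change of variables, the core therefore hits the unit ball by time $R^{2\gamma}$ with probability at least $cR^{-\gamma}$.

Apply Lemma A.2 with the two drifts exchanged. Under the true drift, the same event has probability at least $cR^{-\gamma}-Ce^{-c\ell}$. When it occurs, $g_3\le1$. Since $R^{2\gamma}=o(R)$ and $\gamma<21/d$, the strong Markov property proves (b). ∎

## Appendix D. Omitted proofs from Section 4.3

We use two standard facts about uniformly elliptic diffusions with bounded Lipschitz coefficients [2, 12]. First, either the process is *recurrent*, meaning that almost surely it visits every nonempty open set at arbitrarily large times, or it spends finite expected time in every ball. Second, it is recurrent if its generator $\mathcal L$ satisfies $\mathcal L\Phi\le0$ outside a ball for some $C^2$ function $\Phi$ that tends to infinity.

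**Proof of Theorem 3(a).** Choose a $2\times2$ subgame $B$. Consider the games in which $B$ has a strict best-reply cycle and every action outside $B_i$ is strictly dominated by an action in $B_i$. These games form a nonempty open set.

*Step 1: The subgame is recurrent.* With suitable labels, its drift is $(b_1(z_2),b_2(z_1))$, where $b_1$ decreases from a positive to a negative limit and $b_2$ increases from a negative to a positive limit. For a large constant $C$, the function
$$\Psi(z)=C+\int_0^{z_1}b_2-\int_0^{z_2}b_1$$
is Lipschitz, is comparable to $1+|z|$, and satisfies $b\cdot\nabla\Psi=0$. The compactly supported functions
$$f_n=\min\{1,(2-\log\Psi/\log n)_+\}$$
therefore satisfy $b\cdot\nabla f_n=0$ and $\int_{\mathbb R^2}|\nabla f_n|^2\le C/\log n$.

Test equation (7) for the subgame against $f_n^2/(1+G)$. The drift term vanishes, because $\operatorname{div}(f_n^2b)=0$. Completing the square in the diffusion term gives
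$$\int\frac{p_1f_n^2}{1+G}\le\frac1T\int f_n^2+\frac12\int a\nabla f_n\cdot\nabla f_n.$$
Let $T\to\infty$ and then $n\to\infty$. We find that $\int_1^\infty p_t\,dt=\infty$ almost everywhere on $\{p_1>0\}$. Some ball thus has infinite expected occupation time, so the subgame is recurrent.

*Step 2: The full game.* Strict domination and the law of large numbers give $M_B(Z_t)\ge ct$ for all large $t$, almost surely. By (8),
$$\int_0^\infty|b-b^B|^2(Z_t)\,dt<\infty\qquad\text{almost surely}.$$
Apply Girsanov's theorem up to the time at which this integral reaches $n$, and let $n\to\infty$. Every event that is null under the drift $b^B$ is then null under $b$.

Hence $\Pi_BZ$ visits every nonempty open subset of $\mathbb R^2$ at arbitrarily large times. By (8), $X_t-Q^B(\Pi_BZ_t)\to0$. The limit set is therefore exactly the face spanned by $B$. ∎

**Proof of Theorem 3(b).** In the notation of Section C.1, put $\xi_i=2\chi(z_i)-1$. The generator of $Z$ is
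$$\mathcal L\Phi=\tfrac12\nabla^2\Phi[\xi,\xi]+\varepsilon^2\Delta\Phi.$$
Take $p=4d^2$ and $\Phi(z)=p^{-1}\log\sum_iz_i^p$ away from the origin. Then
$$\nabla^2\Phi[\xi,\xi]=(p-1)\frac{\sum_iz_i^{p-2}\xi_i^2}{\sum_iz_i^p}-p\Big(\frac{\sum_iz_i^{p-1}\xi_i}{\sum_iz_i^p}\Big)^2.$$

Write $r_i=|z_i|/\|z\|_\infty$ and $S_m=\sum_ir_i^m\in[1,d]$. By (12), $r_i|\xi_i-\operatorname{sgn}z_i|\le C/\|z\|_\infty$. As $|z|\to\infty$, it follows that
$$\|z\|_\infty^2\,\nabla^2\Phi[\xi,\xi]=\frac{(p-1)(S_{p-2}S_p-S_{p-1}^2)-S_{p-1}^2}{S_p^2}+o(1).$$
Since $\max_{0\le x\le1}x^{p-2}(1-x)^2\le4/p^2$, we have
$$S_{p-2}S_p-S_{p-1}^2=\sum_{i<j}(r_ir_j)^{p-2}(r_i-r_j)^2\le2d^2/p^2.$$
The numerator above is therefore at most $-1/2$. By homogeneity, $\|z\|_\infty^2|\Delta\Phi|\le C_d$ for a constant depending only on $d$. Consequently
$$\|z\|_\infty^2\,\mathcal L\Phi\le-\frac1{4d^2}+C_d\varepsilon^2+o(1).$$
For small $\varepsilon$, this is negative outside a ball. So $Z$ is recurrent in $\mathbb R^d$, and the limit set of $X=Q(Z)$ is $\mathcal X$. ∎

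## References

Standard tools used without a specific citation (Girsanov's theorem, martingale inequalities, Brownian hitting laws, and the Nash and Sobolev inequalities) can be found in [9–11].

1. J. P. Bailey, S. G. Nagarajan and G. Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134, 2021.
2. R. N. Bhattacharya. Criteria for recurrence and existence of invariant measures for multidimensional diffusions. *Annals of Probability* 6, 1978.
3. M. Bravo and P. Mertikopoulos. On the robustness of learning in games with stochastically perturbed payoff observations. *Games and Economic Behavior* 103, 2017.
4. P.-L. Cauvin, D. Legacci and P. Mertikopoulos. The impact of uncertainty on regularized learning in games. arXiv:2506.13286, 2025.
5. A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.
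6. M. Engel and G. Piliouras. A stochastic variant of replicator dynamics in zero-sum games and its invariant measures. arXiv:2302.06969, 2023.
7. L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.
8. N. Fournier, M. Hauray and S. Mischler. Propagation of chaos for the 2D viscous vortex model. *Journal of the European Mathematical Society* 16, 2014.
9. I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.
10. A. N. Borodin and P. Salminen. *Handbook of Brownian Motion: Facts and Formulae*. Birkhäuser, 2nd edition, 2002.
11. E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, 2nd edition, 2001.
12. R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2nd edition, 2012.
13. K. Lotidis, P. Mertikopoulos, N. Bambos and J. Blanchet. Multi-agent learning under uncertainty: Recurrence vs. concentration. arXiv:2512.08132, 2025.
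14. P. Mertikopoulos and A. L. Moustakas. The emergence of rational behavior in the presence of stochastic perturbations. *Annals of Applied Probability* 20, 2010.
15. P. Mertikopoulos, C. Papadimitriou and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
16. J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* 80, 1958.
17. Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society* 44, 2013.
18. L. J. Schulman and U. V. Vazirani. Molecular scale heat engines and scalable quantum computation. *STOC*, 1999.
19. T. Toffoli. Almost every unit matrix is a ULU. *Linear Algebra and its Applications* 259, 1997.
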